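# When No Canonization Helps: a Minimax Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonization makes a backbone invariant with a single evaluation, and it is often expected to recover much of the statistical benefit of group averaging. We prove that in high dimension it saves at most a constant factor in minimax sample complexity. Let the inputs be uniform on the sphere in $\mathbb R^d$, and let the backbone be any class of bounded functions that is closed under orthogonal maps, such as a class of MLPs. Suppose that a canonized version of this class attains some risk with $n$ samples, and that the group satisfies $\log|G|\le d/\mathrm{polylog}(n)$. We show that the backbone alone attains the same risk, up to any fixed $\delta$, with $O(\delta^{-13}n)$ samples. The constant is independent of the backbone, the group, the canonization and the dimension. The proof rests on a new local-to-global inequality for mutual information. As an application, we show that Lipschitz models on weighted graphs need a number of samples independent of the graph size after averaging, but an arbitrarily large power of the graph size after any canonization. Sorting shows that the condition on the group is sharp up to logarithmic factors.

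## 1 Introduction

Targets defined on graphs, images and point clouds are usually invariant under a group acting on the input. There are two basic ways to impose this invariance on a generic backbone. Group averaging evaluates the backbone on the whole orbit of the input. Canonization evaluates it on one chosen representative, and is far cheaper [2].

Averaging is known to save samples, in some settings by a factor equal to the size of the group [3, 4]. Canonization shrinks the input domain by that same factor, so one may expect a similar saving. Sverdlov, Friedman, Hordan and Dym [1] studied this through covering numbers. They placed the generalization bound of a canonized model between those of the averaged and non-invariant models, and called a canonization *optimal* or *poor* when it attains one end or the other. They conjectured that actual performance follows the same order, while noting that their upper bounds need not be tight.

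This leaves a basic question: how many samples can the best canonization save? We study it through the minimax risk, so the answer does not depend on a bounding technique or a training algorithm. Our contributions are as follows.

1. **Canonization vs. no canonization.** Unless the group is nearly exponential in the dimension, every canonization leaves the sample complexity of every isotropic backbone at least a constant fraction of what it was (Section 2).
2. **A local-to-global principle.** We prove that knowing one of several independent hints about the test point reduces the information needed for prediction by at most a constant factor (Section 3).
3. **Canonization vs. group averaging.** For permutations of graphs, we separate averaging from all canonizations by an arbitrary power of the input size. We also locate, up to logarithmic factors, the group size at which a canonization can start to help (Section 4).

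### 1.1 Related Work

**Generalization of canonizations.** The closest works are [1] and [5]. The poor canonizations of [1] are particular discontinuous maps, mostly on adversarial domains, and poorness there is a property of an upper bound. Tahmasebi and Jegelka [5] identify sample size regimes in which canonization does better or worse than averaging. We give a lower bound that holds for all canonizations and all isotropic backbones. Unlike the obstructions of [6], it is unrelated to continuity.

**Invariance in high dimension.** Mei, Misiakiewicz and Montanari [4] compute the gain of invariant kernels on the sphere. They also show that symmetrizing a kernel estimator after training gives no significant gain. Lower bounds for rotation equivariant algorithms on raw inputs appear in [8, 9, 10]. For polynomials of fixed degree, [7] transfers error bounds from a subset to the whole space, with a loss polynomial in the inverse measure of the subset. For a canonization this would be a power of $|G|$.

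**Techniques.** Removing correlations by conditioning on independent observations is the pinning argument of [11, 12]. Conditionally independent copies were used to prove information inequalities in [13]. Our choice of a subsphere follows the density-restoring idea of [14], and intersections of small sets with random subspheres were studied in [15]. To our knowledge, the iteration in Theorem 3.1 and its conclusion are new.

### 1.2 Notation

**Symmetry.** Let $\mathbb S$ be the unit sphere in $\mathbb R^d$, with uniform probability measure $\sigma$, and let $G\le O(d)$ be compact. A *canonization* is a Borel map $c:\mathbb S\to\mathbb S$ which is constant on orbits and satisfies $c(x)\in Gx$. Logarithms are natural, $I$ denotes mutual information, and $C$ denotes absolute constants.

**Backbones.** A *backbone class* $\mathcal H$ is a nonempty set of Borel functions $\mathbb S\to[-1,1]$. It is *isotropic* if $h\circ U\in\mathcal H$ whenever $h\in\mathcal H$ and $U\in O(d)$. This holds for any architecture that starts with a dense linear layer whose weights are free or are bounded in Frobenius or spectral norm. It also holds for Lipschitz classes and for norm balls of dot-product kernels. The canonized and averaged classes are
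$$\mathcal H\circ c=\{h\circ c:h\in\mathcal H\},\qquad \mathcal H^{\rm avg}=\Big\{x\mapsto\int_G h(gx)\,dg:\ h\in\mathcal H\Big\}.$$

**Minimax risk.** A sample $S$ labelled by $f$ consists of $n\ge1$ independent pairs $(x_i,y_i)$, with $x_i\sim\mu$, $y_i\in\{-1,1\}$ and $\mathbb E[y_i\mid x_i]=f(x_i)$. This includes noiseless classification. For a class $\mathcal F$ we set
$$R_n(\mathcal F,\mu)=\inf_{\hat f}\ \sup_{f\in\mathcal F}\ \mathbb E\,\|\hat f_S-f\|^2_{L^2(\mu)},$$
where $\hat f_S(x)\in[-1,1]$ is any Borel function of $(S,x)$. We omit $\mu$ when it equals $\sigma$. The *sample complexity* $n(\mathcal F,\epsilon)$ is the least $n$ with $R_n(\mathcal F)\le\epsilon$.

The excess risk of an empirical minimizer is at most twice the largest gap between empirical and expected loss over the class. Lower bounds on $R_n$ therefore also limit every generalization bound that is uniform over the class.

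## 2 Canonization and Sample Complexity

When $G$ is finite, $|G|$ copies of $c(\mathbb S)$ cover the sphere. Learning on each copy separately suggests that $n$ samples with canonization are worth up to $|G|n$ samples without it. Our main theorem replaces $|G|$ by a constant.

**Theorem 2.1** (Proof in Appendix A.1)**.** *There is an absolute constant $C$ with the following property. Let $\mathcal H$ be isotropic, let $G\le O(d)$ be finite, and let $c$ be any canonization. Let $n\ge1$ and $0<\delta\le1/2$ satisfy*
$$d\ \ge\ C\,\delta^{-13}\,\log^{14}(n/\delta)\,\log(|G|/\delta).\tag{1}$$
*Then*
$$R_N(\mathcal H)\ \le\ R_n(\mathcal H\circ c)+\delta\qquad\text{for all }N\ge C\delta^{-13}n.\tag{2}$$
*The following extensions hold, separately or together.*

*(a) If $\mu\le B\sigma$, one may use $R_n(\mathcal H\circ c,\mu)$ in (2), provided $|G|$ is replaced by $B|G|$ in (1).*

*(b) If all functions in $\mathcal H$ are $\Lambda$-Lipschitz, $G$ may be any compact group. In (1), $|G|$ is then replaced by the size of a $\delta/(13\Lambda)$-net of $G$ in operator norm.*

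*Proof idea.* A learner for $\mathcal H\circ c$ uses $n$ bits about a randomly rotated backbone function to predict it on a set of measure about $\delta/|G|$. The results of Section 3 extend this prediction to a subsphere, and then to the whole sphere. Each extension multiplies the information by $O(\delta^{-6})$. Finally, any $b$ bits of information can be replaced by $O(b/\delta)$ ordinary samples. ∎

The theorem immediately gives a bound on sample complexity.

**Corollary 2.2.** *Fix $\gamma\in(0,1)$, $\epsilon>0$ and $0<\delta\le1/2$. For all large $d$, every isotropic $\mathcal H$, every $G$ with $\log|G|\le d^{1-\gamma}$, and every canonization $c$,*
$$n(\mathcal H\circ c,\epsilon)\ \ge\ \min\Big\{\frac{\delta^{13}}{C}\,n(\mathcal H,\epsilon+\delta),\ \exp(d^{\gamma/15})\Big\}.$$

The size condition holds for cyclic translations of images, vertex permutations of weighted graphs, and sign flips of eigenvectors. Part (b) of the theorem covers rotations of three-dimensional point clouds. Learning the canonization does not avoid the bound, since letting $c$ vary only enlarges the model class.

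> **Conclusion 1.** Under condition (1), every canonization is poor in the minimax sense. It reduces the sample complexity of an isotropic backbone by at most a constant factor, up to a small change in accuracy.

Theorem 2.1 concerns the worst target in a model class. For standard training algorithms, we can add a bound that holds for each invariant target, in a shorter range of sample sizes.

Call a possibly randomized learner *rotation equivariant* if the law of its prediction is unchanged when one orthogonal map is applied to all training inputs and to the test input. Examples are dot-product kernel methods and MLPs trained by stochastic gradient descent from an isotropic Gaussian initialization [8, 9].

**Proposition 2.3** (Proof in Appendix A.1)**.** *Let $G$ be finite, let $c$ be any canonization, and let $f:\mathbb S\to[-1,1]$ be any invariant Borel function. Let $\hat h$ be the output of a rotation equivariant learner on $(c(x_i),y_i)_{i\le n}$, where $x_i\sim\sigma$. Then*
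$$\mathbb E\,\|\hat h\circ c-f\|_{L^2(\sigma)}^2\ \ge\ \operatorname{Var}_\sigma(f)-\frac{32\,n\log^2(2|G|)}{d}.$$

**Example 2.4.** Let $G$ be the group of cyclic shifts, and let $f(x)=\operatorname{sign}\langle x,\mathbf 1\rangle$. The averaged linear kernel is proportional to $\langle x,\mathbf 1\rangle\langle x',\mathbf 1\rangle$, so its classifier recovers $f$ from one sample. After any canonization, a rotation equivariant learner needs $\Omega(d/\log^2d)$ samples to reach risk $1/2$.

## 3 Learning: From Local to Global

This section contains the main ingredients of Theorem 2.1. All random variables take values in standard Borel spaces. We say that $Q$ is *drawn from* $V$ if it is a Borel function of $V$ and of fresh independent randomness.

**Independent views.** Let the unknown $F$ take finitely many values, and let the public variable $U$ be independent of $F$. Let a test point $X$ and *views* $W_1,\dots,W_k$ be jointly independent of $(F,U)$. We assume that the views are i.i.d., and that the law of $(X,W_1,\dots,W_k)$ is invariant under permutations of the views. Each view may carry a great deal of information about $X$.

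Let $Y\in[-1,1]$ be a Borel function of $(F,U,X)$, and write
$$\operatorname{err}(V)=\mathbb E\big(Y-\mathbb E[Y\mid V,X]\big)^2.$$
A description of $F$ prepared after seeing a view only needs to cover the test points compatible with that view. The next theorem says that this is worth at most a constant factor.

**Theorem 3.1** (Proof in Appendix A.2)**.** *Let $b\ge1$, $0<\delta\le1/2$, and*
$$k\ge k(b,\delta):=\lceil C\delta^{-6}\log^7(b/\delta)\rceil.$$
*Suppose that $Q$ is drawn from $(F,U,W_1)$ and that $I(F;Q\mid U,W_1)\le b$. Then there is a variable $Z$, drawn from $(F,U)$ and including $U$, such that*
$$I(F;Z)\le2^{16}\delta^{-6}b,\qquad \operatorname{err}(Z)\le\operatorname{err}(U,W_1,Q)+2\delta.$$

*Proof idea.* Take two descriptions prepared from disjoint sets of views. After some global information is revealed, they are only weakly dependent. If their predictions differ, merging them lowers the error. If their predictions agree, we resample one from the other, which nearly preserves the error and greatly lowers the information. Since the error is nonnegative, merges cannot be much more frequent than compressions. The local information then falls doubly exponentially, while the total global information stays bounded. ∎

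**Views on the sphere.** In our application, a view is a randomly rotated copy of a set that contains the test point. Let $F$ be a random element of $\mathcal H$ with finitely many values, and let $U$ be an independent Haar element of $O(d)$.

**Definition 3.2.** A set $A\subseteq\mathbb S$ is *$(b,e)$-predictable* if there are a variable $Q$ drawn from $(F,U)$ and a Borel map $\phi$ into $[-1,1]$ such that
$$I(F;Q\mid U)\le b,\qquad\mathbb E\big(\phi(U,Q,x)-F(Ux)\big)^2\le e\quad\text{for every }x\in A.$$
A compact set $A$ is *$(k,\delta)$-intersecting* under a closed group $\Gamma\le O(d)$ if, for independent Haar elements $W_i\in\Gamma$,
$$\Pr(W_1A\cap\dots\cap W_kA\ne\emptyset)\ge1-\delta.$$

**Lemma 3.3** (Proof in Appendix A.2)**.** *Let $b,\delta,k$ be as in Theorem 3.1, and let $T\subseteq\mathbb S$ be an orbit of $\Gamma$. Suppose that a compact set $A\subseteq T$ is $(b,e)$-predictable and $(k,\delta)$-intersecting under $\Gamma$. Then $T$ is $(2^{16}\delta^{-6}b,\ e+3\delta)$-predictable.*

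We will apply this lemma twice, passing through a subsphere. A *subsphere* of codimension $m\le d-2$ is a set
$$T=\{z+\rho u:\ u\in E,\ |u|=1\},$$
where $E$ is a linear subspace of codimension $m$, $z\perp E$, $\rho>0$ and $|z|^2+\rho^2=1$. It is an orbit of the group $\Gamma_T$ of orthogonal maps that fix $E^\perp$ pointwise.

**Lemma 3.4** (Proof in Appendix A.2)**.** *Let $k,K$ be positive integers, let $0<\delta\le1/2$, and assume $d\ge64k^2K/\delta$. For every compact $A\subseteq\mathbb S$ with $\sigma(A)\ge e^{-K}$, there is a subsphere $T$ such that*

1. *$A\cap T$ is $(k,\delta)$-intersecting under $\Gamma_T$;*
2. *$T$ is $(k,\delta)$-intersecting under $O(d)$.*

*Proof idea.* Choose $T$ to nearly maximize the density of $A$, with penalties for large codimension and small radius. No slice of $T$ can then be much denser, and a second moment estimate gives the first claim. The penalties keep $T$ close to a great subsphere of small codimension, which gives the second. ∎

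> **Conclusion 2.** Predicting a randomly rotated function on a set of nearly exponentially small measure takes, up to a constant factor, as much information as predicting it everywhere.

## 4 Case Study: Permutations of Graphs and Point Clouds

We now consider Lipschitz backbones, the class used in [1]. Let $\mathcal L_L$ consist of the $L\sqrt d$-Lipschitz functions $\mathbb S\to[-1,1]$. Thus $L$ is the Lipschitz constant when the inputs are scaled to have entries of unit size. This class is isotropic, and $\mathcal L_L^{\rm avg}$ is the set of its invariant members.

The non-invariant and averaged classes can be handled by standard arguments.

**Lemma 4.1** (Proof in Appendix A.3)**.**

1. *For every integer $\ell\ge1$ there is $L=L(\ell)$ such that $R_N(\mathcal L_L)\ge0.4$ whenever $N\le d^\ell/(3000\,\ell!)$.*
2. *If the invariant polynomials of degree at most $s\ge1$ span a space of dimension $D_s$, then $R_n(\mathcal L_L^{\rm avg})\le L^2/s+D_s/n$.*

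Theorem 2.1 carries the first bound over to every canonization.

**Theorem 4.2.** *Fix $\ell\ge1$ and $\epsilon>0$, and set $L=L(\ell)$. Let $G=S_v$ act on weighted graphs with $v$ vertices, so that $d=\binom v2$. There are $n_0=n_0(\ell,\epsilon)$ and $a=a(\ell)>0$ such that, for all large $v$,*
$$n(\mathcal L_L^{\rm avg},\epsilon)\le n_0,\qquad n(\mathcal L_L\circ c,\ 1/4)\ge a\,d^\ell\quad\text{for every canonization }c.$$
*The same lower bound holds when $S_v$ permutes $v$ points in $\mathbb R^q$, with $d=qv$ and $q\ge\log^{16}v$. In that case $n(\mathcal L_L^{\rm avg},\epsilon)$ is bounded by a polynomial in $q$ that does not depend on $v$.*

*Proof.* In both cases $\log|G|\le v\log v$. For large $v$, condition (1) therefore holds with $\delta=0.1$ for all $n\le d^\ell$. If $a$ is small enough, Theorem 2.1 and Lemma 4.1 give $R_n(\mathcal L_L\circ c)\ge0.3$ for all $n\le ad^\ell$.

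For the upper bounds, $D_s$ is the number of orbits of monomials of degree at most $s$. Such a monomial involves at most $2s$ vertices of a graph, or at most $s$ points of a cloud. Hence $D_s\le(2s^2+1)^s$ for graphs and $D_s\le(qs+1)^s$ for point clouds. Take $s=\lceil2L^2/\epsilon\rceil$ and $n=\lceil2D_s/\epsilon\rceil$. ∎

Points of low dimension behave differently.

**Example 4.3** (Sharpness)**.** Let $q=1$, so that $G=S_d$ and $\log|G|\le d\log d$. Sorting is a $1$-Lipschitz canonization, and hence $\mathcal L_L\circ\mathrm{sort}\subseteq\mathcal L_L^{\rm avg}$. By Lemma 4.1, the sorted class has sample complexity bounded independently of $d$, while $\mathcal L_{L(\ell)}$ needs $\Omega(d^\ell)$ samples. So (2) fails for this group.

For bounded $n$ and fixed $\delta$, condition (1) allows $\log|G|$ up to a small constant times $d$. It is therefore sharp up to a factor $O(\log d)$. For polynomial $n$ the gap is polylogarithmic.

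Permutations of three-dimensional point clouds also have $\log|G|\gg d$. The Hilbert canonizations studied in [1] thus lie on the side of the threshold where Theorem 2.1 places no limit on the gain.

> **Conclusion 3.** On graphs, averaging can remove all dependence on the input size, while every canonization retains a dependence of arbitrarily high degree. Canonization first becomes able to give an unbounded gain at $\log|G|\approx d$, up to logarithmic factors.

## 5 Conclusion

We compared canonized, averaged and non-invariant models by their minimax risk. In the regime (1), the two halves of the hierarchy proposed in [1] behave differently. The advantage of averaging over the best canonization can exceed any fixed power of the dimension. The advantage of canonization over an isotropic non-invariant backbone is at most a constant factor.

**Limitations and Future Work.** Theorem 2.1 measures the cost of estimation in a model class. A canonization can still be useful by making a particular target easier to represent or optimize. The theorem assumes inputs that are spread over the sphere, and it does not cover convolutional or token-wise backbones, which are not isotropic. Its constants are large, so it is informative only asymptotically. We do not know whether the factor $C\delta^{-13}$ can be replaced by $1+o(1)$ as $d\to\infty$, or what the corresponding bound is for frame averaging.

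## References

1. Y. Sverdlov, B. Friedman, S. Hordan, N. Dym. When and how to canonize: a generalization perspective. arXiv:2605.11008, 2026.
2. S.-O. Kaba, A. K. Mondal, Y. Zhang, Y. Bengio, S. Ravanbakhsh. Equivariance with learned canonicalization functions. ICML, 2023.
3. A. Bietti, L. Venturi, J. Bruna. On the sample complexity of learning under invariance and geometric stability. NeurIPS, 2021.
4. S. Mei, T. Misiakiewicz, A. Montanari. Learning with invariances in random features and kernel models. COLT, 2021.
5. B. Tahmasebi, S. Jegelka. Generalization bounds for canonicalization: a comparative study with group averaging. ICLR, 2025.
6. N. Dym, H. Lawrence, J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. ICML, 2024.
7. A. Kalavasis, I. Zadik, M. Zampetakis. Transfer learning beyond bounded density ratios. arXiv:2403.11963, 2024.
8. A. Y. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. ICML, 2004.
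9. Z. Li, Y. Zhang, S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? ICLR, 2021.
10. E. Abbe, E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. NeurIPS, 2022.
11. A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun. 19, 2008.
12. P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
13. Z. Zhang, R. W. Yeung. On characterization of entropy function via information inequalities. IEEE Trans. Inf. Theory 44, 1998.
14. M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.
15. B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC, 2011.
16. K. Fan. Minimax theorems. Proc. Natl. Acad. Sci. USA 39, 1953.
17. F. Barthe, D. Cordero-Erausquin, B. Maurey. Entropy of spherical marginals and related inequalities. J. Math. Pures Appl. 86, 2006.
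18. K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces I, 2001.
19. A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.

## A Proofs

We use Pinsker's inequality in the form $\|P-P'\|_1^2\le2\,\mathrm{KL}(P\|P')$.

### A.1 Proofs for Section 2

**Proof of Theorem 2.1.** We treat all cases together, with $B=1$ when $\mu=\sigma$. We prove the bound with $13\delta$ in place of $\delta$, and the theorem follows by rescaling. Set $r=R_n(\mathcal H\circ c,\mu)\le1$.

*Step 1: Reduction to a finite prior.* Equip $(\mathbb S\times\{\pm1\})^N\times\mathbb S$ with the product of uniform measures. Learners form a convex, weakly compact subset of the associated $L^2$ space. For each target, the risk is convex and norm continuous in the learner, and so it is weakly lower semicontinuous. The average risk is affine in the prior.

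By the minimax theorem [16], $R_N(\mathcal H)$ is the supremum of the Bayes risks of finitely supported priors. Fix such a prior, let $F$ have this law, and let $U$ be an independent Haar element of $O(d)$.

*Step 2: A predictable set.* Choose a learner $\hat f$ for $\mathcal H\circ c$ with worst-case risk at most $r+\delta$. Let $Q$ be a sample of size $n$ from $\mu$, labelled by $F\circ U\circ c$. By isotropy this target lies in $\mathcal H\circ c$. The inputs are independent of $(F,U)$ and the labels are binary, so $I(F;Q\mid U)\le n$.

The Borel function
$$\eta(x)=\mathbb E\big(\hat f_Q(x)-F(Uc(x))\big)^2$$
has $\mu$-mean at most $r+\delta$. By Markov's inequality, the set $A_0=\{\eta\le r+2\delta\}$ has $\mu(A_0)\ge\delta/2$. Hence $\sigma(A_0)\ge\delta/(2B)$.

In the finite case, let $g_1,\dots,g_\kappa$ list $G$ and put $\tau=0$. In case (b), let them be a $\tau$-net of $G$, with $\tau=\delta/\Lambda$. Since $c(x)\in Gx$, there is an index $i$ for which
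$$A_1=\{x\in A_0:\ |c(x)-g_ix|\le\tau\}$$
has $\sigma(A_1)\ge\delta/(2B\kappa)$.

For $x\in A_1$ we have $|F(Uc(x))-F(Ug_ix)|\le\delta$. Exchanging these two values changes a squared error by at most $4\delta$. The predictor $x\mapsto\hat f_Q(g_i^{-1}x)$ therefore shows that $g_iA_1$ is $(n,r+6\delta)$-predictable. By inner regularity, $g_iA_1$ contains a compact set $A$ with
$$\sigma(A)\ge e^{-K},\qquad K=\lceil\log(4B\kappa/\delta)\rceil.$$

*Step 3: Extension to the sphere.* Put
$$b_1=2^{16}\delta^{-6}n,\qquad b_2=2^{32}\delta^{-12}n,\qquad k=k(b_1,\delta).$$
Since $k=O(\delta^{-6}\log^7(n/\delta))$, condition (1) gives $d\ge64k^2K/\delta$. Let $T$ be the subsphere from Lemma 3.4.

Lemma 3.3, applied to $A\cap T$ and $\Gamma_T$, shows that $T$ is $(b_1,r+9\delta)$-predictable. Applied to $T$ and $O(d)$, it shows that $\mathbb S$ is $(b_2,r+12\delta)$-predictable.

Let $Q^*$ and $\phi$ witness the last statement, and put $Z=(U,Q^*)$. Then $I(F;Z)\le b_2$. Moreover, $x\mapsto\phi(U,Q^*,U^{-1}x)$ estimates $F$ with expected squared $L^2(\sigma)$ error at most $r+12\delta$.

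*Step 4: From information to samples.* Draw uniform samples labelled by $F$, independently of $Z$ given $F$. Let $S_t$ be the first $t$ of them. The chain rule and data processing give
$$\sum_{t=0}^{N}I(Z;y_{t+1}\mid S_t,x_{t+1})=I(Z;S_{N+1})\le I(Z;F)\le b_2.$$
Choose $t\le N$ whose term is at most $b_2/N$. By Pinsker's inequality, the two conditional means
$$\mathbb E[y_{t+1}\mid S_t,x_{t+1}]\qquad\text{and}\qquad\mathbb E[y_{t+1}\mid S_t,x_{t+1},Z]$$
have mean squared difference at most $2b_2/N$. They are also the corresponding conditional means of $F(x_{t+1})$, and the second has error at most $r+12\delta$.

By Pythagoras, the first has error at most $r+12\delta+2b_2/N$. It uses at most $N$ samples. Thus the Bayes risk is at most $r+13\delta$ once $N\ge2^{33}\delta^{-13}n$. ∎

**Proof of Proposition 2.3.** Put $K=\log(2|G|)$. We may assume $n\le d/2$, since otherwise the bound is negative. The law $\nu$ of $z=c(x)$ satisfies $\nu\le|G|\sigma$, because $c(x)\in A$ implies $gx\in A$ for some $g\in G$.

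Let $P$ be the orthogonal projection onto the span of the training inputs $z_i=c(x_i)$. By Jensen's inequality, we may replace a randomized prediction by its mean. Equivariance under the maps that fix this span shows that the mean prediction at $z\in\mathbb S$ depends on $z$ only through $Pz$.

Fix the training sample, and let $(z,y)$ be a fresh canonized example. Write $\nu_y$ for the law of $z$ given $y$. By Pinsker's inequality, the risk is at least
$$\operatorname{Var}(f)-\operatorname{Var}\big(\mathbb E[y\mid Pz]\big)\ \ge\ \operatorname{Var}(f)-2I(y;Pz)\ \ge\ \operatorname{Var}(f)-2\,\mathbb E_y\,\mathrm{KL}(P\nu_y\|P\sigma),$$
where $P\nu$ denotes the image measure.

We use the spherical entropy inequality of [17]. It states that if $P_i$ are orthogonal projections, $w_i\ge0$ and $\sum_i w_iP_i\preceq\mathrm{Id}$, then every probability measure $\nu'$ on $\mathbb S$ satisfies
$$\sum_iw_i\,\mathrm{KL}(P_i\nu'\|P_i\sigma)\le2\,\mathrm{KL}(\nu'\|\sigma).$$
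The mean of the bounded random vector $(P,\mathrm{KL}(P\nu_y\|P\sigma))$ is a finite convex combination of its values, so the inequality applies to the random projection $P$. Also,
$$\mathbb E_y\,\mathrm{KL}(\nu_y\|\sigma)=\mathrm{KL}(\nu\|\sigma)+I(y;z)\le K.$$
The expected risk is therefore at least $\operatorname{Var}(f)-4K\|\mathbb EP\|_{\rm op}$.

It remains to bound this norm. Let $e_1,\dots,e_n$ be the Gram–Schmidt vectors of the $z_i$. Given the earlier inputs, the law of $e_i$ is at most $|G|$ times the uniform measure on the unit sphere of a subspace of dimension $d'\ge d/2$. Under that uniform measure, comparison with Gaussian moments gives $\mathbb E\exp(d'\langle u,e\rangle^2/4)\le\sqrt2$ for every unit vector $u$. Jensen's inequality yields $\mathbb E\langle u,e_i\rangle^2\le8K/d$. Summing over $i$ gives $\|\mathbb EP\|_{\rm op}\le8nK/d$. ∎

### A.2 Proofs for Section 3

Write $W_{[j]}=(W_1,\dots,W_j)$. A *scheme of order $j$* is a pair $(Z,Q)$ in which $Z$ is drawn from $(F,U)$ and includes $U$, and $Q$ is drawn from $(F,Z,W_{[j]})$. Its *message* is $M=(W_{[j]},Q)$. We attach three numbers to a scheme:

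- the *global cost* $I(F;Z)$;
- the *local cost* $I(F;M\mid Z)=I(F;Q\mid Z,W_{[j]})$;
- the *error* $\operatorname{err}(Z,M)$.

The definition implies that
$$(F,Z,Q)\ \text{ is independent of }\ (X,W_{j+1},\dots,W_k)\ \text{ given }W_{[j]}.\tag{3}$$
In particular, the conditional law of $F$ given $(Z,M)$ does not change if we also condition on $X$ or on the other views.

**Lemma A.1.** *Consider a scheme of order $j\le k/2$ with global cost $a$, local cost at most $\beta$, and error at most $e$. For every integer $m\ge1$ there are $\Delta\ge0$ and two schemes of order $2j$, both with global cost at most $a+m\beta$:*

- *a merged scheme, with local cost at most $2\beta$ and error at most $e-\Delta$;*
- *a compressed scheme, with local cost at most $\beta/m$ and error at most $e+4\Delta$.*

*Proof.* Draw $Q'$ by the same rule as $Q$, using the views $W_{j+1},\dots,W_{2j}$, and let $M'$ be the resulting message. Draw further messages $M_1,\dots,M_m$ by this rule from fresh independent views, which are not coupled to $X$. Since the views are i.i.d., the messages $M,M',M_1,\dots,M_m$ are i.i.d. given $(F,Z)$.

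*Pinning.* The chain rule and data processing give
$$\sum_{t=0}^{m-1}I(M';M_{t+1}\mid Z,M_1,\dots,M_t)=I(M';M_1,\dots,M_m\mid Z)\le I(M';F\mid Z)\le\beta.$$
Choose $t<m$ whose term is at most $\beta/m$, and put $Z^+=(Z,M_1,\dots,M_t)$. This variable is drawn from $(F,U)$. By exchangeability of the messages,
$$I(M';M\mid Z^+)\le\beta/m.\tag{4}$$

If $\bar M$ is any list of messages other than $M$, conditional independence gives
$$I(F;M\mid Z,\bar M)\le I(F,\bar M;M\mid Z)=I(F;M\mid Z)\le\beta.$$
The same holds for each of the other messages. Hence $I(F;Z^+)\le a+m\beta$ and $I(F;M,M'\mid Z^+)\le2\beta$.

*Merging.* Define
$$P=\mathbb E[Y\mid Z^+,M,X],\qquad P'=\mathbb E[Y\mid Z^+,M',X],\qquad P''=\mathbb E[Y\mid Z^+,M,M',X].$$
By symmetry of the views, $P$ and $P'$ have the same error $e^+\le e$. Put $\Delta=e^+-\mathbb E(Y-P'')^2$. Then $(Z^+,(Q,Q'))$ is the required merged scheme.

Pythagoras gives $\mathbb E(P''-P)^2=\mathbb E(P''-P')^2=\Delta$, and therefore
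$$\mathbb E(P-P')^2\le4\Delta.\tag{5}$$

*Compressing.* Using fresh randomness, draw $\tilde Q$ from the conditional law of $Q$ given $(Z^+,Q',W_{[2j]})$. Then $(Z^+,\tilde Q)$ is a scheme of order $2j$. By data processing, the chain rule and (4),
$$\begin{aligned}I(F;\tilde Q\mid Z^+,W_{[2j]})&\le I(Q';\tilde Q\mid Z^+,W_{[2j]})\\&=I(Q';Q\mid Z^+,W_{[2j]})\ \le\ I(M';M\mid Z^+)\ \le\ \beta/m.\end{aligned}$$

To bound the error, let $\mathcal G$ be the $\sigma$-field generated by $(Z^+,Q',W_{[2j]},X)$. We have three facts.

- The variables $Q$ and $\tilde Q$ have the same law given $\mathcal G$, by (3) for the merged scheme.
- We have $P'=\mathbb E[Y\mid\mathcal G]$, by (3) with the two blocks of views exchanged.
- The variable $\tilde Q$ is independent of $Y$ given $\mathcal G$, by construction.

Write $P$ as a Borel function of $(Z^+,W_{[j]},Q,X)$, and let $\tilde P$ be its value with $\tilde Q$ in place of $Q$. The three facts and (5) give
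$$\mathbb E(Y-\tilde P)^2=\mathbb E(Y-P')^2+\mathbb E(P'-\tilde P)^2=e^++\mathbb E(P'-P)^2\le e+4\Delta.\qquad∎$$

**Proof of Theorem 3.1.** Start with the scheme $(U,Q)$. It has order $1$, global cost $0$, local cost at most $\beta=b$, and error $e_0=\operatorname{err}(U,W_1,Q)\le1$. We maintain a number $s>0$ such that the error is at most $e_0+\delta-s$. Initially $s=\delta$.

At each step, let $q$ be the number of compressions so far, and apply Lemma A.1 with $m=2^{7+2^q}$.

- If $\Delta\le s/8$, take the compressed scheme and replace $(s,\beta)$ by $(s/2,\ \beta/m)$.
- Otherwise, take the merged scheme and replace $(s,\beta)$ by $(9s/8,\ 2\beta)$.

Both choices preserve the bound on the error. Put $D=(2/\delta)^6$, and let $J$ be the least integer with $2^J\ge\log_2(2bD/\delta)$. We stop after $J$ compressions.

*Number of steps.* Errors are nonnegative, so $s\le2$ throughout. After $p$ merges and $q$ compressions we have $s=\delta(9/8)^p2^{-q}$. Since $(9/8)^6\ge2$, it follows that
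$$2^p\le D\,2^{6q}.\tag{6}$$
Thus the process stops. Before each step, the order is $2^{p+q}\le D\,2^{7(J-1)}$. This is at most $k/2$ for a suitable constant in $k(b,\delta)$, because $2^J\le2\log_2(2bD/\delta)$. So Lemma A.1 always applies.

*Costs.* By (6),
$$\beta=b\,2^p\prod_{i<q}2^{-7-2^i}\ \le\ bD\,2^{\,1-q-2^q}.\tag{7}$$
While $q$ stays fixed, $\beta$ doubles at each step. The steps taken with a given value of $q$ therefore add at most
$$2\cdot2^{7+2^q}\cdot bD\,2^{\,1-q-2^q}=2^{9-q}\,bD$$
to the global cost. Summing over $q$, the final scheme has $I(F;Z)\le2^{10}bD=2^{16}\delta^{-6}b$. By (7), its local cost is at most $bD\,2^{-2^J}\le\delta/2$.

*Discarding the message.* The final error is at most $e_0+\delta$. Since $Z$ includes $U$, the label $Y\in[-1,1]$ is a function of $(F,Z,X)$. By (3), the difference $|\mathbb E[Y\mid Z,M,X]-\mathbb E[Y\mid Z,X]|$ is at most the $\ell_1$ distance between the laws of $F$ given $(Z,M)$ and given $Z$. Pythagoras and Pinsker's inequality now give
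$$\operatorname{err}(Z)\le\operatorname{err}(Z,M)+2I(F;M\mid Z)\le e_0+2\delta.\qquad∎$$

**Proof of Lemma 3.3.** Let $\xi(w_1,\dots,w_k)$ be the lexicographically least point of the compact set $\bigcap_iw_iA$, or of $T$ if this set is empty. This is a symmetric Borel function. Let $V,W_1,\dots,W_k$ be independent Haar elements of $\Gamma$, independent of $(F,U)$, and set
$$X=V\,\xi(V^{-1}W_1,\dots,V^{-1}W_k),\qquad Y=F(UX).$$
The variables $V^{-1}W_i$ are jointly independent of $V$, so $X$ is uniform on $T$. The symmetry assumption of Theorem 3.1 holds, and $W_1^{-1}X\in A$ with probability at least $1-\delta$.

Draw $Q$ from $(F,UW_1)$ by the rule that makes $A$ predictable. Given $(X,W_1)$, the matrix $UW_1$ is Haar and independent of $F$. In particular, $I(F;Q\mid U,W_1)\le b$. Predict $Y$ by $\phi(UW_1,Q,W_1^{-1}X)$ when $W_1^{-1}X\in A$, and by $0$ otherwise. The error is at most $e+\delta$.

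Theorem 3.1 gives a variable $Z$ and a Borel map $\psi$ into $[-1,1]$ with
$$I(F;Z)\le2^{16}\delta^{-6}b,\qquad\mathbb E\big(\psi(Z,X)-F(UX)\big)^2\le e+3\delta.$$

It remains to turn this average over $T$ into a bound at each point. Take a fresh Haar element $V'\in\Gamma$, draw $Z$ from $(F,UV'^{-1})$ instead of $(F,U)$, and put $Q^*=(V',Z)$. The variables $F$, $UV'^{-1}$ and $V'$ are independent, so $I(F;Q^*\mid U)=I(F;Z)$. For each $x\in T$, the point $V'x$ is uniform on $T$. Hence $\psi(Z,V'x)$ predicts $F(UV'^{-1}V'x)=F(Ux)$ with error at most $e+3\delta$. ∎

**Proof of Lemma 3.4.** Put $\gamma=\delta/(4k)$ and $\lambda=18kK$. For a subsphere $T$ with codimension $m$, center $z$, radius $\rho$ and uniform measure $\sigma_T$, define
$$\Phi(T)=\sigma_T(A)\,e^{-\gamma m}\rho^\lambda\le1.$$
Since $\Phi(\mathbb S)\ge e^{-K}$, we can choose $T$ with $\Phi(T)\ge e^{-K}$ and $\Phi(T)\ge e^{-\gamma}\sup\Phi$. Each factor of $\Phi(T)$ is then at least $e^{-K}$, so
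$$m\le\frac K\gamma\le\frac d{16k},\qquad|z|^2=1-\rho^2\le\frac{2K}\lambda=\frac1{9k}.\tag{8}$$

*First claim.* Let $\alpha=\sigma_T(A)>0$. Let $W_1,\dots,W_k$ be independent Haar elements of $\Gamma_T$, and put $\zeta=\sigma_T(\bigcap_iW_iA)$. Then $\mathbb E\zeta=\alpha^k$.

Fix $x,x'\in T$ with $t=\langle x-z,x'-z\rangle/\rho^2\in(-1,1)$. Given $W_1^{-1}x$, the point $W_1^{-1}x'$ is uniform on a subsphere $T'$ of codimension $m+1$ and radius $\rho\sqrt{1-t^2}$. The inequality $\Phi(T')\le e^\gamma\Phi(T)$ gives
$$\Pr(x,x'\in W_1A)\le\alpha^2e^{2\gamma}(1-t^2)^{-\lambda/2}.$$

For independent uniform $x,x'\in T$, the variable $1-t^2$ has the law $\mathrm{Beta}(p,1/2)$, with $p=(d-m-1)/2$. Put $a=\lambda k/2=9k^2K$. Then $a\le9\delta d/64$ and $p-a\ge d/4$. Therefore
$$\mathbb E(1-t^2)^{-a}=\prod_{i=1}^a\Big(1+\frac1{2(p-i)}\Big)\le e^{2a/d}\le e^{\delta/2}.$$
It follows that $\mathbb E\zeta^2\le\alpha^{2k}e^{2\gamma k+\delta/2}=e^\delta(\mathbb E\zeta)^2$. By Cauchy–Schwarz, $\Pr(\zeta>0)\ge e^{-\delta}\ge1-\delta$.

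*Second claim.* This is trivial if $m=0$. Otherwise, let the columns of the $d\times m$ matrix $H$ be an orthonormal basis of $E^\perp$, so that $T=\{x\in\mathbb S:H^\top x=H^\top z\}$. Let $W_1,\dots,W_k$ now be independent Haar elements of $O(d)$, and put $\Theta=[W_1H,\dots,W_kH]$. We need a unit solution of
$$\Theta^\top x=(H^\top z,\dots,H^\top z).\tag{9}$$

We can realize $W_iH$ as $\Xi_i(\Xi_i^\top\Xi_i)^{-1/2}$, where $\Xi=[\Xi_1,\dots,\Xi_k]$ is a standard Gaussian $d\times km$ matrix. The extreme singular values then satisfy $s_{\min}(\Theta)\ge s_{\min}(\Xi)/s_{\max}(\Xi)$.

By [18, Theorem II.13], all singular values of $\Xi$ lie within $\sqrt{km}+u$ of $\sqrt d$ with probability at least $1-2e^{-u^2/2}$. Take $u=\sqrt d/4$ and use (8). With probability at least $1-2e^{-d/32}\ge1-\delta$, we get $s_{\min}(\Theta)\ge1/3$.

On this event, (9) has a solution of norm at most $3\sqrt k\,|z|\le1$. Since $km<d$, the kernel of $\Theta^\top$ is nontrivial, and adding a suitable kernel vector gives a unit solution. ∎

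### A.3 Proofs for Section 4

**Proof of Lemma 4.1.** *Part 1.* The homogeneous polynomials of degree $\ell$, restricted to $\mathbb S$, form a space of dimension $D=\binom{d+\ell-1}{\ell}\ge d^\ell/\ell!$. Let $\varphi_1,\dots,\varphi_D$ be an orthonormal basis in $L^2(\sigma)$. Rotation invariance gives $\sum_i\varphi_i^2\equiv D$.

For a standard Gaussian vector $a\in\mathbb R^D$, put $p=D^{-1/2}\sum_ia_i\varphi_i$, and let $F$ be $p$ clipped to $[-1,1]$. Each $p(x)$ is standard Gaussian, so
$$\mathbb E\|F\|^2=1-\sqrt{2/(\pi e)}>1/2.$$

We first check that $F$ is usually Lipschitz. On a great circle, $p$ is a trigonometric polynomial of degree at most $\ell$. By Bernstein's inequality, its geodesic Lipschitz constant is at most $\ell\|p\|_\infty$. Hence $\|p\|_\infty$ is at most twice the maximum of $|p|$ on a geodesic $1/(2\ell)$-net, which can be chosen with at most $(C\ell)^d$ points. A union bound gives $\|p\|_\infty\le C\sqrt{d\log(2\ell)}$ with probability at least $0.99$. On this event $F\in\mathcal L_L$, with $L=C\ell\sqrt{\log(2\ell)}$.

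For a fixed function $u$ with $|u|\le1$, the map $a\mapsto\langle u,F\rangle$ is odd and $D^{-1/2}$-Lipschitz. By Gaussian concentration, it is centered and sub-Gaussian with variance proxy $1/D$. A sample of size $N$ has $I(a;S)\le N$. The Donsker–Varadhan inequality, as in [19, Lemma 1], therefore gives $\mathbb E\langle\hat f_S,F\rangle\le\sqrt{2N/D}$ for every learner. Thus, for $N\le D/3000$,
$$\mathbb E\|\hat f_S-F\|^2\ge\tfrac12-2\sqrt{2N/D}\ge0.44.$$
The event $F\notin\mathcal L_L$ contributes at most $0.04$ to this expectation. The worst-case risk over $\mathcal L_L$ is therefore at least $0.4$.

*Part 2.* Expand an invariant $f\in\mathcal L_L$ in spherical harmonics as $f=\sum_jf_j$. Each $f_j$ is the restriction of an invariant polynomial of degree $j$, and
$$\sum_jj(j+d-2)\|f_j\|^2=\int|\nabla f|^2\,d\sigma\le L^2d.$$
Hence $\sum_{j>s}\|f_j\|^2\le L^2/s$.

Choose an orthonormal basis of the restrictions to $\mathbb S$ of invariant polynomials of degree at most $s$. It has at most $D_s$ elements. Estimate the coefficient of each basis function $\varphi$ by $\frac1n\sum_iy_i\varphi(x_i)$. This estimate is unbiased and has variance at most $1/n$. The resulting estimator has risk at most $L^2/s+D_s/n$, and clipping it to $[-1,1]$ does not increase the risk. ∎
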